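# Closed-loop control by ideal thermostats: finite-time locking and the perimeter of the devices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reaction-diffusion process is controlled by finitely many thermostats. Each one measures and acts through the same spatial profile, and its signal follows an ideal relay with a first-order lag. We ask whether the measured errors can *lock*, that is, become exactly zero in finite time and stay zero. We work on a fixed time interval, at sufficiently large relay gain $H$, with mildly regular data and a reaction term whose first two derivatives are bounded.

A device which is separated from the others and starts with a nonzero error locks if and only if $\int_0^1dt/\ell(t)<\infty$, where $\ell$ is the heat loss of its profile. In particular, it does not lock if the profile is in $H^1$. Characteristic functions of sets of finite perimeter do lock, even when they overlap, provided that they and the constant function are linearly independent. For disjoint Lipschitz sets without common faces, suitably placed in the domain, we describe how a nonzero error disappears. The locking time is asymptotic to an explicit multiple of $H^{-1/4}$, and the $n$-th switching precedes it by an explicit multiple of $1/n$, asymptotically. Given the diffusivity, the switching times of a device determine its ratio of perimeter to volume.

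*MSC:* 35K58, 35Q93, 34A36, 45J05, 93B12

## 1. Introduction

We study the following model of control by thermostats:

$$
\begin{cases}
y_t-D\Delta y=f(y)+\sum_{j=1}^J g_j(x)\kappa_j(t)&\text{in }\Omega\times(0,T),\\
\partial y/\partial n=0&\text{on }\partial\Omega\times(0,T),\\
y(0)=y_0,
\end{cases}\tag{1.1}
$$

together with

$$
\beta_j\kappa_j'+\kappa_j=-H\sigma_j,\qquad \kappa_j(0)=\kappa_{j0},\qquad \sigma_j\in\operatorname{Sgn}z_j,\qquad z_j(t)=\int_\Omega g_j\,(y-y^*)\,dx. \tag{1.2}
$$

Here $y^*$ is the reference trajectory and $H>0$ is the *gain*. The $j$-th device has the *profile* $g_j$, the *signal* $\kappa_j$ and the *measured error* $z_j$. The sign function is completed by $\operatorname{Sgn}0=[-1,1]$.

The model comes from Dudziuk [8], who names the sign as a natural switching function and proves well-posedness for Lipschitz ones. In his simulations each control device is covered by one measurement device, and both are multiples of the characteristic function of a disc. The computed solutions oscillate and then calm down. Our question is whether, with an ideal relay, the oscillation of the measured errors actually *ends*. If $z_j$ vanishes identically from some time on, we say that the device *locks*.

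Earlier work on thermostats concerns mainly the existence of solutions [10, 14, 9], periodic solutions caused by hysteresis [13], and asymptotic stability under smooth feedback [12]. Our question is closer to the theory of relay systems, which suggests a negative answer. Because of the lag, the relay acts on $z_j''$, so the loop has relative degree two. In finite dimensions such a loop can be asymptotically stable, but a plain relay then produces ever faster switchings that do not accumulate in finite time; see Anosov [1] and [15, 16].

Finite-time convergence is usually obtained by changing the switching law. An example is Levant's twisting controller [17], which also uses the sign of $z_j'$; for a heat process see [20]. Boiko's harmonic balance criterion [4] associates finite-time convergence with a positive phase deficit at high frequencies. For a single device in (1.1)–(1.2) this deficit is zero, whatever the profile.

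We show that locking can occur nevertheless, and that it is caused by the edge of the profile. An oscillation of frequency $\omega$ leaks through a sharp edge in a layer of width $\sqrt{D/\omega}$, which damps it at a rate of order $\sqrt\omega$. As the amplitude falls the relay switches faster, and so the damping grows without bound.

All results assume (I)–(IV) of Section 2 and a sufficiently large gain. Section 3 gives an integral test for locking (Theorem 3.5). For a device separated from the others and starting with a nonzero error, the test is necessary and sufficient. Section 4 treats disjoint sharp-edged devices under a further geometric assumption (V), which admits the tangent discs of [8]. There we find the asymptotics of the locking time and of the switching times, with their constants (Theorem 4.2). We know of no earlier results of either kind.

Several tools are classical. Integrals of Osgood type describe settling times of scalar differential equations [2], and Plancherel's theorem is the usual way to express the energy dissipated by a memory kernel [11]. The relation between heat loss and perimeter is taken from [18].

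## 2. Setting the problem — assumptions and the heat loss

We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, $(\cdot,\cdot)$ for the scalar product of $L^2(\Omega)$, and $\|\cdot\|_{(a,b)}$ for the norm of $L^2(a,b;L^2(\Omega))$. Convolution is $(F*G)(t)=\int_0^tF(t-s)G(s)\,ds$. Symmetric matrices are compared as quadratic forms, and $\asymp$ means two-sided comparability.

We assume throughout:

- **(I)** $\Omega\subset\mathbb R^d$ is a bounded connected Lipschitz domain, $T,D,\beta_j>0$, and $\kappa_{j0}\in\mathbb R$.
- **(II)** $f\in C^2(\mathbb R)$, and $f',f''$ are bounded.
- **(III)** $y_0,g_1,\dots,g_J\in L^\infty(\Omega)\cap H^{6\vartheta}(\Omega)$ for some $\vartheta\in(0,1/6]$, and the $g_j$ are linearly independent.
- **(IV)** $y^*\in C^3([0,T];L^2(\Omega))$.

Characteristic functions of sets of finite perimeter have the regularity required in (III). The constants $c,C>0$, and the meaning of "large $H$", depend only on these data. Unless stated otherwise, $o(1)$ refers to $H\to\infty$ and is uniform over solutions and times.

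**Definition 2.1.** A *solution* is a triple $(y,\kappa,\sigma)$ such that $\kappa$ is Lipschitz, $\sigma$ is measurable, (1.2) holds a.e., and $y\in L^2(0,T;H^1(\Omega))\cap H^1(0,T;H^1(\Omega)^*)$ is the weak solution of (1.1).

Solutions exist. Replace $\operatorname{Sgn}s$ by $\max(\min(ns,1),-1)$ and apply [8, Theorem 3.1]. The resulting signals are uniformly Lipschitz. Along a subsequence they converge uniformly, the states converge in $C([0,T];L^2)$, and the relay outputs converge weakly-$*$. The limit satisfies (1.2). We do not need uniqueness, since our statements hold for every solution.

Let $A=-D\Delta$ with the Neumann condition. The semigroup $e^{-tA}$ is contractive on every $L^p$ and bounded analytic for $1<p<\infty$ [5, §1.4]. For $w\in\{y_0,g_1,\dots,g_J\}$ and $i=1,2$, the function $A^ie^{-tA}w$ is $O(t^{3\vartheta-i})$ in $L^2$ and $O(t^{-i})$ in $L^8$. Hence

$$
\|A^ie^{-tA}w\|_4\le Ct^{\vartheta-i}. \tag{2.1}
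$$

Define the response matrix and the *heat loss matrix* by

$$
K_{jk}(t)=(g_j,e^{-tA}g_k),\qquad L(t)=K(0)-K(t).
$$

If $g_j=\mathbf 1_S$, then $L_{jj}(t)$ is the amount of heat found outside $S$ at time $t$. By (2.1), $K'\in L^1(0,T)$ and $|L(t)|\le Ct^\vartheta$. By the spectral theorem, $L(t)$ is nondecreasing and $L(t)/t$ is nonincreasing.

If the supports of $g_j,g_k$ are compact in $\Omega$, then

$$
K_{jk}(t)=\int_{\mathbb R^d}g_j\,e^{tD\Delta}g_k\,dx+O(t), \tag{2.2}
$$

where $e^{tD\Delta}$ is the heat flow in $\mathbb R^d$. Indeed, this flow, multiplied by a cutoff equal to $1$ near the supports, solves the Neumann problem with a bounded source.

**Definition 2.2.** A nonempty set $I\subset\{1,\dots,J\}$ is a *cluster* if the supports of $g_j$ and $g_k$ have positive distance whenever $j\in I$ and $k\notin I$. We write $z_I=(z_j)_{j\in I}$, and $\ell_-(t)$, $\ell_+(t)$ for the least and the greatest eigenvalue of $(L_{jk}(t))_{j,k\in I}$.

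The cluster *locks* if $z_I\equiv0$ on $[t,T]$ for some $t<T$. The least such $t$ is its *locking time* $T_I$. The locking time $T_j$ of any single device is defined in the same way.

The set of all devices is always a cluster.

## 3. Properties of the system

We first reduce the motion of a cluster to an oscillator with memory, and then follow the energy of this oscillator. Put

$$
\varepsilon=H^{-1/2},\qquad t_0=\varepsilon^{1+\vartheta}.
$$

The interval $[0,t_0]$ is an initial layer. Its length is chosen so that

$$
t_0^{\vartheta-1}=o(1/\varepsilon),\qquad Ht_0=o(1/\varepsilon),\qquad t_0^{-3/2}\le H. \tag{3.1}
$$

**Lemma 3.1.** *For large $H$, every solution satisfies*

$$
|\kappa|\le C/\varepsilon,\qquad|\kappa'|\le CH,\qquad\|y'(t)\|_4\le C(t^{\vartheta-1}+1/\varepsilon)\quad\text{on }(0,T].
$$

*Moreover, $z=z(0)+o(1)$ on $[0,t_0]$, and $z'(t_0)=o(1/\varepsilon)$.*

*Proof.* For $H\ge\max|\kappa_{j0}|$, equation (1.2) gives $|\kappa_j|\le H$ and $|\kappa'|\le CH$. Write $y=y_L+y_N$, where

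$$
y_L=e^{-tA}y_0+\sum_j\int_0^te^{-sA}g_j\,\kappa_j(t-s)\,ds,\qquad y_N=\int_0^te^{-(t-s)A}f(y(s))\,ds.
$$

Then

$$
y_L'=-Ae^{-tA}y_0+\sum_j\Big(g_j\kappa_j(t)-\int_0^tAe^{-sA}g_j\,\kappa_j(t-s)\,ds\Big).
$$

Put $\bar\kappa(t)=\max_{[0,t]}|\kappa|$. By (2.1),

$$
\|y_L'\|_4\le C(t^{\vartheta-1}+\bar\kappa(t)),\qquad\|y_L''\|_2\le C(t^{\vartheta-2}+H). \tag{3.2}
$$

Difference quotients and Grönwall's inequality in $L^4$ give

$$
y_N'=e^{-tA}f(y_0)+\int_0^te^{-(t-s)A}f'(y)y'\,ds,\qquad\|y_N'\|_4\le C(1+t\bar\kappa(t)). \tag{3.3}
$$

Since $\bar\kappa(t)\le C(1+Ht)$, these bounds and (3.1) prove all the assertions on $[0,t_0]$. They also give $\|y'(t_0)\|_2=o(1/\varepsilon)$. It remains to bound $\kappa$ on $[t_0,T]$.

Choose $\chi_k\in C_c^\infty(\Omega)$ with $(g_j,\chi_k)=\delta_{jk}$, and put $v=y'-\sum_k(g_k,{y^*}')\chi_k$. Then $(g_j,v)=z_j'$, and

$$
v'+Av=f'(y)v+\sum_jg_j\kappa_j'+O(1),
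$$

with the remainder bounded in $L^2$. Consider

$$
\mathcal E=\tfrac12\|v\|_2^2+\sum_j\beta_j^{-1}(H|z_j|+\kappa_jz_j),
$$

all of whose terms are nonnegative. We have $|z_j|'=\sigma_jz_j'$ a.e., so by (1.2) the terms of $\mathcal E'$ containing $z_j'$ cancel. Also $\kappa_j'z_j\le0$. Thus $\mathcal E'\le C(\mathcal E+1)$.

As $\mathcal E(t_0)\le CH$, we get $\|y'\|_2+\|y\|_2\le C/\varepsilon$ on $[t_0,T]$. Finally, $\kappa_j=(y'-f(y),\chi_j)+(y,A\chi_j)$. ∎

From now on we fix a cluster $I$ and write $K,L$ for the corresponding blocks. Put $M=K(0)^{-1}$ and $B=\operatorname{diag}(\beta_j^{-1})_{j\in I}$. A hat denotes the Laplace transform.

**Lemma 3.2.** *There is a measure $\nu$ on $[0,\infty)$, with values in the real positive semidefinite matrices, such that $R(t)=\int e^{-\lambda t}d\nu(\lambda)$ is locally integrable and*

$$
M+\hat R(\zeta)=(\zeta\hat K(\zeta))^{-1}. \tag{3.4}
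$$

*Let $|\nu|=\operatorname{tr}\nu$, and let $\gamma(\omega)$ be the least eigenvalue of $\nu([0,\omega])$. For $0<\tau\le1$ and $\zeta,\omega\ge1$,*

$$
\int\min(\tau,1/\lambda)\,d|\nu|\le C\ell_+(\tau),\qquad
\gamma(\omega)\ge c\,\zeta\,\ell_-(1/\zeta)-C\zeta\,\ell_+(1/\omega). \tag{3.5}
$$

*Proof.* By the spectral theorem, $\zeta\hat K(\zeta)=\int\frac{\zeta}{\zeta+\lambda}\,d\mu(\lambda)$, where $\mu$ is positive semidefinite and has total mass $K(0)>0$. For $\operatorname{Im}\zeta>0$ the integrand has argument in $[0,\arg\zeta)$. So this matrix is invertible and has nonnegative imaginary part.

Define $\hat R$ by (3.4). For real $\xi$, the function $\xi\cdot\hat R(\zeta)\xi$ is holomorphic off $(-\infty,0]$, is nonnegative on $(0,\infty)$, vanishes at $+\infty$, and has nonpositive imaginary part in the upper half-plane. It is therefore a Stieltjes function without constant term [21, Ch. 7]. Polarization gives $\hat R(\zeta)=\int(\zeta+\lambda)^{-1}d\nu$, with $\int(1+\lambda)^{-1}d|\nu|<\infty$.

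Next,

$$
K(0)-\zeta\hat K(\zeta)=\int\frac{\lambda}{\zeta+\lambda}\,d\mu\asymp L(1/\zeta),
$$

and $\zeta\hat K(\zeta)\ge\hat K(1)>0$ for $\zeta\ge1$. Hence $\hat R(\zeta)\asymp ML(1/\zeta)M$, and the extreme eigenvalues of $\hat R(\zeta)$ are comparable to $\ell_\pm(1/\zeta)$. This gives the first inequality in (3.5). The second follows from

$$
\zeta\hat R(\zeta)\le\nu([0,\omega])+2\zeta\hat R(\omega),
$$

which is obtained by splitting the integral at $\lambda=\omega$. ∎

**Lemma 3.3.** *For large $H$ and every solution, there are $u\in W^{2,\infty}(0,T;\mathbb R^I)$ and $\phi\in W^{1,1}(0,T;\mathbb R^I)$ such that $u=z_I/H$ on $[t_0,T]$ and*

$$
Mu''+R*u''+B\sigma_I=\phi\quad\text{a.e. on }(0,T). \tag{3.6}
$$

*For $0\le a\le b\le T$ they satisfy*

$$
|u'|\le C\varepsilon,\qquad|u''|\le C,\qquad\phi=o(1),\qquad\int_a^b|\phi'|\le C\sqrt{b-a}+o(1). \tag{3.7}
$$

*Proof.* We have $z_I=K*(\kappa_I-\kappa_I(0))+\psi$, where

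$$
\psi_j=(g_j,e^{-tA}y_0-y^*)+\sum_{k\in I}K_{jk}*\kappa_{k0}+\sum_{k\notin I}K_{jk}*\kappa_k+(g_j,y_N).
$$

We estimate the third derivatives of these four terms on $[t_0,T]$. For the first two they are $O(t^{2\vartheta-3})$, as follows from (2.1) after splitting $e^{-tA}$ between the two factors of each scalar product.

For $k\notin I$, the Davies–Gaffney estimate [6] gives $|K_{jk}(t)|\le Ce^{-c/t}$, while $|K_{jk}'''(t)|\le Ct^{-3}$. Interpolation on $[t,t+t^4]$ shows that $K_{jk}'$ and $K_{jk}''$ tend to zero as $t\to0$. Therefore

$$
(K_{jk}*\kappa_k)'''=K_{jk}''\kappa_{k0}+K_{jk}''*\kappa_k'=O(H).
$$

For the last term we use the following form of $L^2$ maximal regularity. If $v'+Av=F$ on $(a,b)$ and $b\ge2a$, then

$$
\|v'\|_{(2a,b)}\le C\big(\|F\|_{(a,b)}+a^{-1}\|v\|_{(a,2a)}\big). \tag{3.8}
$$

This is seen by multiplying $v$ by a cutoff in time and expanding in eigenfunctions of $A$.

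Apply (3.8) to $v=y_N'$ with $a=t_0/4$. By (3.3) and Lemma 3.1,

$$
\|y_N''\|_{(t_0/2,T)}\le C/\varepsilon,\qquad\|y_N''\|_{(t_0/2,t_0)}\le Ct_0^{-1/2}.
$$

Together with (3.1), (3.2) and the $L^4$ bound on $y'$, this shows that $\partial_t^2f(y)=f''(y)(y')^2+f'(y)y''$ has norm at most $CH$ on $(t_0/2,T)$. Applying (3.8) to $v=y_N''$ with $a=t_0/2$, we obtain

$$
\|y_N'''\|_{(t_0,T)}\le C(H+t_0^{-3/2})\le CH.
$$

Since $t_0^{2\vartheta-2}=o(H)$, we have proved that

$$
\int_a^b|\psi'''|\le H\big(C\sqrt{b-a}+o(1)\big),\qquad t_0\le a\le b\le T.
$$

Lemma 3.1 and $K'\in L^1$ give $|\psi'|\le C/\varepsilon$ on $[t_0,T]$. Comparing $\psi''$ with its mean over an interval of length $\sqrt\varepsilon$, we find $\psi''=o(H)$ there.

Now replace $\psi$ on $[0,t_0)$ by its Taylor polynomial of degree two at $t_0$. The three bounds on $\psi',\psi'',\psi'''$ then hold on $[0,T]$. Define

$$
Hu=K*(\kappa_I-\kappa_I(0))+\psi,\qquad H\phi=M\psi''+R*\psi''-B\kappa_I.
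$$

Then $Hu''=K(0)\kappa_I'+K'*\kappa_I'+\psi''$. By (3.4), the operator $M+R*$ is the inverse of $K(0)+K'*$. Applying it and using (1.2) gives (3.6). The bounds (3.7) follow from the definitions and from

$$
H\phi'=M\psi'''+R*\psi'''+R(t)\psi''(0)-B\kappa_I'.\qquad∎
$$

The energy of the oscillator (3.6) is

$$
E=\tfrac12u'\cdot Mu'+\sum_{j\in I}\beta_j^{-1}|u_j|-\phi\cdot u\ \asymp\ |u'|^2+|u|.
$$

On $[t_0,T]$ it satisfies

$$
E'=-u'\cdot(R*u'')-\phi'\cdot u. \tag{3.9}
$$

The memory term still contains the earlier oscillations, which may be much larger than the present ones. The next lemma shows that their work is nevertheless small compared with the present energy.

**Lemma 3.4.** *There is $\delta>0$ such that the following holds for large $H$. Suppose that $0<\tau\le\sqrt\varepsilon$ and $\tau^2/4\le E\le4\tau^2$ on $[a,b]\subset[t_0,T]$. Then there is a number $\mathcal D\ge0$ such that*

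$$
|E(b)-E(a)+\mathcal D|\le\tau^2\Big(C_1\int_a^b|\phi'|+o(1)\Big), \tag{3.10}
$$

$$
c\,\tau^2\gamma(\delta/\tau)\,(b-a-C\tau)\le\mathcal D\le C\tau\,\ell_+(\tau)\,(b-a+\tau). \tag{3.11}
$$

*The constants and the term $o(1)$ do not depend on $\tau,a,b$.*

*Proof.* Let $w_\lambda(t)=\int_0^te^{-\lambda(t-s)}u''(s)\,ds$, so that $R*u''=\int d\nu(\lambda)\,w_\lambda$. By (3.7) and integration by parts, $|w_\lambda|\le C\min(\varepsilon,1/\lambda)$. Thus (3.5) gives

$$
|R*u''|\le\int|w_\lambda|\,d|\nu|=o(1). \tag{3.12}
$$

Put $V=u'\mathbf 1_{[a,b]}$. On $[a,b]$ we have

$$
w_\lambda=e^{-\lambda(t-a)}\big(w_\lambda(a)-u'(a)\big)+W_\lambda,\qquad W_\lambda(t)=V(t)-\lambda\int_{-\infty}^te^{-\lambda(t-s)}V(s)\,ds.
$$

Since $|u|\le C\tau^2$ and $|u'|\le C\tau$ there,

$$
\Big|\int_a^be^{-\lambda(t-a)}u'\,dt\Big|\le C\tau\min(\tau,1/\lambda). \tag{3.13}
$$

So the first part of $w_\lambda$ contributes to $\int_a^bu'\cdot(R*u'')$ at most

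$$
C\tau^2\int\big(|w_\lambda(a)|+\min(\tau,1/\lambda)\big)\,d|\nu|=o(1)\,\tau^2
$$

in absolute value. Let $\mathcal D$ be the contribution of $W_\lambda$. Then (3.10) follows from (3.9).

For the upper bound on $\mathcal D$, write

$$
W_\lambda=e^{-\lambda(t-a)}u'(a)+\int_a^te^{-\lambda(t-s)}u''\,ds.
$$

The last integral is $O(\min(\tau,1/\lambda))$. Now use (3.13) and (3.5).

For the lower bound, let $\mathcal F$ be the unitary Fourier transform. As $\mathcal FW_\lambda=\frac{i\omega}{\lambda+i\omega}\mathcal FV$, Plancherel's theorem gives

$$
\mathcal D=\int_{\mathbb R}(\mathcal FV)^*\Big(\int\frac{\omega^2\,d\nu(\lambda)}{\lambda^2+\omega^2}\Big)\mathcal FV\,d\omega\ \ge\ \tfrac12\gamma(\delta/\tau)\int_{|\omega|\ge\delta/\tau}|\mathcal FV|^2\ \ge 0.
$$

Multiply (3.6) by $u$ and integrate by parts. By (3.7) and (3.12), $\int_a^b|u'|^2\ge c\int_a^b|u|-C\tau^3$. Since $E\ge\tau^2/4$, it follows that

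$$
\int_{\mathbb R}|\mathcal FV|^2\ge c\tau^2(b-a)-C\tau^3.
$$

On the other hand, $\mathcal FV=i\omega\,\mathcal F(u\mathbf 1_{[a,b]})+O(\tau^2)$, so

$$
\int_{|\omega|<\delta/\tau}|\mathcal FV|^2\le C\delta^2\tau^2(b-a)+C\delta\tau^3.
$$

A small fixed $\delta$ completes the proof. ∎

We can now state the test for locking. We use the convention $1/0=\infty$.

**Theorem 3.5.** *Assume (I)–(IV) and let $I$ be a cluster. For all sufficiently large $H$, every solution has the following properties.*

*(a) If $\int_0^1dt/\ell_-(t)<\infty$, the cluster locks, and $T_I=o(1)$.*

*(b) If $\int_0^1dt/\ell_+(t)=\infty$ and $z_I(0)\ne0$, the vectors $z_I$ and $z_I'$ have no common zero in $(0,T]$. In particular, the cluster does not lock.*

*(c) If $\ell_\pm(t)\asymp t^\alpha$ as $t\to0$, with $0<\alpha<1$, and $z_I(0)\ne0$, then $T_I\asymp H^{-(1-\alpha)/2}$.*

*Proof.* By Lemma 3.1, $E(t_0)\le C_0\varepsilon^2$. Take any $a_0\in[t_0,T)$ with $0<E(a_0)\le C_0\varepsilon^2$, and divide the subsequent motion into steps as follows. Given $a_i$, put $\tau_i=\sqrt{E(a_i)}$. Let $a_{i+1}$ be the first later time at which $\sqrt E$ equals $\tau_i/2$ (a *descent*) or $2\tau_i$ (an *ascent*). If $T$ is reached, the last step ends there.

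Call a step *exceptional* if $C_1\int|\phi'|\ge1/4$ over it. By (3.7) there are at most $m$ exceptional steps, with $m$ independent of $H$. As long as $\tau_i\le\sqrt\varepsilon$, every other step satisfies

$$
|E(a_{i+1})-E(a_i)+\mathcal D|\le\tau_i^2/2, \tag{3.14}
$$

and hence is not an ascent. By induction, $\tau_i\le2^m\tau_0\le\sqrt\varepsilon$ for all $i$, and there are at most $m$ ascents.

This has three consequences:

1. Each value $2^{-k}\tau_0$, $k\ge-m$, occurs at most $m+1$ times among the $\tau_i$.
2. If there are infinitely many steps, then $E(\lim a_i)=0$.
3. If $E>0$ on $[a_0,t]$, then $E(t)\le4^{m+1}E(a_0)$.

Letting $a_0$ decrease to a zero of $E$ in the third statement, we see that $E$ can never leave zero.

(a) If $E(t_0)=0$, we are done. Otherwise take $a_0=t_0$. By (3.10), $\mathcal D\le C\tau_i^2$ on every step. By (3.11),

$$
a_{i+1}-a_i\le C\tau_i+C/\gamma(\delta/\tau_i).
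$$

Summing, and using the monotonicity of $\gamma$, we obtain

$$
\sup_i a_i\le C\varepsilon+C\int_{c/\varepsilon}^\infty\frac{d\omega}{\omega\gamma(\omega)}. \tag{3.15}
$$

The hypothesis gives $t/\ell_-(t)\le\int_0^tds/\ell_-(s)\to0$ as $t\to0$. Take $\zeta=\omega^\vartheta$ in (3.5). The negative term is then bounded, so $\gamma(\omega)\ge c\zeta\ell_-(1/\zeta)$ for large $\omega$. The substitution $t=\omega^{-\vartheta}$ shows that the integral in (3.15) converges, and so the right side is $o(1)$. The steps therefore do not reach $T$, there are infinitely many of them, and $T_I\le\sup a_i$.

(b) By Lemma 3.1, $z_I\ne0$ on $[0,t_0]$ and $E(t_0)\asymp\varepsilon^2$. Take $a_0=t_0$, and suppose that $E$ has a first zero $t_*\le T$. Then for each $k\ge0$ there is a descent from $\tau=2^{-k}\tau_0$.

If this descent is not exceptional, (3.14) gives $\mathcal D\ge\tau^2/4$. By (3.11) and $\ell_+(\tau)=o(1)$, it lasts at least $c\tau/\ell_+(\tau)$. These lower bounds are nonincreasing in $k$, and at most $m$ of them are lost. Therefore

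$$
t_*\ge c\sum_{k\ge m}\frac{2^{-k}\tau_0}{\ell_+(2^{-k}\tau_0)}\ge c\int_0^{c\varepsilon}\frac{dt}{\ell_+(t)}. \tag{3.16}
$$

This is impossible if the integral diverges.

(c) Take $\zeta$ to be a small fixed multiple of $\omega$ in (3.5). This gives $\gamma(\omega)\ge c\omega^{1-\alpha}$ for large $\omega$. Then (3.15) and (3.16) yield $T_I\asymp\varepsilon^{1-\alpha}$. ∎

For a cluster consisting of one device we have $\ell_-=\ell_+$, and the test is exact.

**Corollary 3.6.** *Assume (I)–(IV). Let the support of $g_j$ have positive distance from the other supports, and let $z_j(0)\ne0$. For large $H$ and every solution, the $j$-th device locks if and only if*

$$
\int_0^1\frac{dt}{\|g_j\|_2^2-(g_j,e^{-tA}g_j)}<\infty.
$$

For $g_j\in H^1(\Omega)$ the denominator is at most $tD\|\nabla g_j\|_2^2$, so there is no locking.

*Remark.* Leaving $H^1$ is not enough. Let $g_j=(1-|x-x_j|^2/r_0^2)_+^p$ with $p>0$, supported in a closed ball inside $\Omega$. Its Fourier transform has modulus proportional to $|\xi|^{-d/2-p}|J_{d/2+p}(r_0|\xi|)|$. By (2.2) and the asymptotics of Bessel functions, the heat loss is comparable to $t^{p+1/2}$ for $p<1/2$, and to $t\log(1/t)$ for $p=1/2$. For $p>1/2$ the profile is in $H^1$. In the situation of Corollary 3.6, the device thus locks exactly when $p<1/2$, and then $T_j\asymp H^{-(1-2p)/4}$.

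The next result needs no separation of the devices.

**Corollary 3.7.** *Assume (I)–(IV), with $g_j=\mathbf 1_{S_j}$ for sets $S_j$ of finite perimeter. Suppose that $1,g_1,\dots,g_J$ are linearly independent. Then for large $H$, in every solution, all devices lock, and their locking times are $o(1)$.*

*Proof.* It suffices to show that $\ell_-(t)\ge c\sqrt t$ for small $t$, for the cluster of all devices. Let $|\xi|=1$ and $g=\sum\xi_jg_j$. With $p_t$ the Neumann heat kernel,

$$
\xi\cdot L(t)\xi=\tfrac12\iint p_t(x,x')\,(g(x)-g(x'))^2\,dx\,dx'.
$$

The function $g$ takes at most $2^J$ values. By the independence assumption, its essential oscillation is at least $c$. So there is a gap of at least $c2^{-J}$ between two consecutive values. Hence $\xi\cdot L(t)\xi\ge c\,\ell_F(t)$, where $\ell_F$ is the heat loss of $\mathbf 1_F$ for a superlevel set $F$ with $0<|F|<|\Omega|$. Only finitely many sets $F$ can occur.

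Put $v=e^{-tA/2}\mathbf 1_F$. Then $\int v(1-v)=\ell_F(t)$ and $D\|\nabla v\|_2^2=\ell_F'(t)\le\ell_F(t)/t$. As in the Modica–Mortola argument [19], let $\Psi(v)=\int_0^v\sqrt{s(1-s)}\,ds$. The Cauchy–Schwarz inequality gives

$$
\int_\Omega|\nabla\Psi(v)|\le\ell_F(t)/\sqrt{Dt}.
$$

As $t\to0$, $\Psi(v)$ tends in $L^1$ to the nonconstant function $\Psi(1)\mathbf 1_F$. By the Poincaré inequality, the left side stays bounded away from zero. ∎

*Remark.* The condition involving the constant function cannot be dropped. Let the $S_j$ tile $\Omega$, let $\beta_j$ and $\kappa_{j0}$ be independent of $j$, and let $y_0\ne y^*$ be constants. A solution for the single device $g=1$ is constant in space, so it also solves the problem with the devices $\mathbf 1_{S_j}$. By Theorem 3.5(b), it does not lock for large $H$.

## 4. Sharp-edged prototypes

### 4.1. Structural assumptions

In this section $I$ is the cluster of all devices, and we add the following assumption.

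- **(V)** $g_j=\mathbf 1_{S_j}$, where the $S_j\subset\Omega$ are disjoint nonempty open Lipschitz sets with $\mathcal H^{d-1}(\partial S_j\cap\partial S_k)=0$ for $j\ne k$. Either all $\overline{S_j}$ lie in $\Omega$, or $\Omega$ is a rectangular box and $\mathcal H^{d-1}(\partial S_j\cap\partial\Omega)=0$ for all $j$.

The arrays of discs in [8], which touch each other and the sides of a square, satisfy (V). Their common height can be absorbed into $H$. Put

$$
P_j=\mathcal H^{d-1}(\partial S_j),\qquad c_j=\frac{\sqrt D\,P_j}{2|S_j|},\qquad Z(\theta)=\sum_{n\ge1}\frac{\sin^2\pi n\theta}{n^{7/2}}.
$$

By [18], a bounded set $S\subset\mathbb R^d$ of finite perimeter satisfies

$$
\int_{\mathbb R^d\setminus S}e^{t\Delta}\mathbf 1_S\sim\operatorname{Per}(S)\sqrt{t/\pi}\qquad(t\to0).
$$

Apply this to $S_j$, $S_k$ and $S_j\cup S_k$. Since the perimeters add, the heat exchanged between $S_j$ and $S_k$ is $o(\sqrt t)$. In a box the same holds for $S_j$ and the adjacent reflected copies of any $S_k$, while the remaining copies contribute an exponentially small amount. So (2.2), or the method of images, gives

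$$
L(t)=\sqrt{Dt/\pi}\,\operatorname{diag}(P_j)+o(\sqrt t)\qquad(t\to0). \tag{4.1}
$$

By (3.4), $\hat R(\zeta)=\zeta^{-1/2}\operatorname{diag}(c_j/|S_j|)+o(\zeta^{-1/2})$ as $\zeta\to\infty$. The functions $\xi\cdot R(t)\xi$ are decreasing and convex. Karamata's theorem, the monotone density theorem [3, §1.7] and polarization therefore give

$$
R=r\operatorname{diag}(c_j/|S_j|)+\tilde R,\qquad r(t)=(\pi t)^{-1/2},
$$

where $\tilde R=o(t^{-1/2})$ and $\tilde R'=o(t^{-3/2})$ as $t\to0$.

Fix $j$ and put $U=\beta_ju_j/|S_j|$. The $j$-th row of (3.6) becomes

$$
U''+\sigma_j=\Phi,\qquad\Phi=\beta_j\phi_j-c_j\,r*U''-\Xi,\qquad\Xi=\beta_j(\tilde R*u'')_j. \tag{4.2}
$$

The term $r*U''$ has the form of Basset's history force on a sphere in a viscous fluid [7]. Since $|u''|\le C$,

$$
|\Xi(t+h)-\Xi(t)|\le C\int_0^{2h}|\tilde R|+Ch\int_h^{2T}|\tilde R'|=o(\sqrt h)\qquad(h\to0), \tag{4.3}
$$

uniformly in $H$. In the same way, $r*U''$ is uniformly Hölder continuous with exponent $1/2$. By (3.7) and (3.12), $\Phi\to0$ uniformly as $H\to\infty$. We take $H$ so large that $|\Phi|\le1/2$.

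On $[t_0,T]$, the function $U$ is thus concave where it is positive and convex where it is negative. Call $t$ a *double zero* if $U(t)=U'(t)=0$. Then $U$ cannot keep a strict sign on a one-sided neighbourhood of a double zero. Consequently:

$(*)$ If an open interval in $[t_0,T]$ contains no double zero but has one as an endpoint, then simple zeros from this interval accumulate at that endpoint.

### 4.2. One switching cycle

An *upward zero* is a zero $s>t_0$ of $U$ with slope $\rho=U'(s)>0$. We denote the next upward zero by $s^+$ and its slope by $\rho^+$.

**Lemma 4.1.** *Consider a sequence of upward zeros $s$, either of one fixed solution or of solutions with $H\to\infty$. Suppose that along this sequence*

$$
\rho\to0,\qquad\min(s-t_0,T-s)/\rho\to\infty,\qquad\Phi(s)\to2\theta-1.
$$

*Put $\Pi=1/(\theta(1-\theta))$ and $q=c_j\pi^{-7/2}Z(\theta)\Pi^{3/2}$. Then $(s^+-s)/\rho\to\Pi$, and the fraction of $[s,s^+]$ on which $U>0$ tends to $\theta$. Moreover, with $o(1)$ taken along the sequence,*

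$$
\big|\sqrt{\rho^+}-\sqrt\rho+q(s^+-s)\big|\le o(1)(s^+-s)+C\sqrt\rho\int_s^{s^+}|\phi'|. \tag{4.4}
$$

*Proof.* Note that $1/4\le\theta\le3/4$. Let $Y_\rho(t)=\rho^{-2}U(s+\rho t)$, so that $|Y_\rho''|\le C$. We have $\Phi(s+\rho t)\to2\theta-1$ locally uniformly. For the term $\phi_j$ this uses its continuity if the solution is fixed, and (3.7) if $H\to\infty$.

Every limit $Y$ of $Y_\rho$ in $C^1_{\rm loc}(\mathbb R)$ therefore satisfies $Y(0)=0$, $Y'(0)=1$, and $Y''=2\theta-1-\operatorname{sgn}Y$ where $Y\ne0$. These conditions determine $Y$, one parabolic arc at a time. It has period $\Pi$, and

$$
Y''=-2(1-\theta)\ \text{ on }(0,\theta\Pi),\qquad Y''=2\theta\ \text{ on }(\theta\Pi,\Pi).
$$

Its zeros are simple. This proves the first two assertions. It also shows that $\rho^+/\rho\to1$ and $Y_\rho''\to Y''$ a.e.

Multiply (4.2) by $U'$. Both $U'$ and $\sigma_jU'=|U|'$ have zero integral over $[s,s^+]$, so

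$$
\tfrac12\big((\rho^+)^2-\rho^2\big)=\int_s^{s^+}U'(t)\,(\Phi(t)-\Phi(s))\,dt. \tag{4.5}
$$

The term $\phi_j$ contributes $O(\rho^2\int_s^{s^+}|\phi'|)$. By (4.3), the term $\Xi$ contributes $o(\rho^{5/2})$. Extend $r$ and $U''$ by zero to negative times. The remaining contribution is

$$
-c_j\rho^{5/2}\int_0^{(s^+-s)/\rho}Y_\rho'\,G_\rho\,dt,\qquad G_\rho(t)=\int_{\mathbb R}\big(r(t-t')-r(-t')\big)Y_\rho''(t')\,dt'.
$$

The difference of the kernels has $L^1$ norm $C\sqrt t$. By dominated convergence, $G_\rho$ tends, boundedly on bounded intervals, to the function $G$ defined in the same way from $Y''$.

Write $Y''=\sum_{n\ne0}b_ne^{in\omega t}$, where $\omega=2\pi/\Pi$ and $|b_n|=2|\sin\pi n\theta|/(\pi|n|)$. The Fresnel integral, applied to the Fejér means of this series, gives

$$
G(t)=\sum_{n\ne0}b_n(in\omega)^{-1/2}(e^{in\omega t}-1).
$$

By Parseval's identity,

$$
\int_0^\Pi Y'G=\frac{\Pi}{\sqrt2}\sum_{n\ne0}\frac{|b_n|^2}{|n\omega|^{3/2}}=2\pi^{-7/2}Z(\theta)\Pi^{5/2}.
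$$

So the remaining contribution is $-(2q\Pi+o(1))\rho^{5/2}$. The left side of (4.5) equals $(2+o(1))\rho^{3/2}(\sqrt{\rho^+}-\sqrt\rho)$, and (4.4) follows. ∎

### 4.3. The locking time and the switching times

**Theorem 4.2.** *Assume (I)–(V), and let $z_j(0)\ne0$. For all sufficiently large $H$ and every solution, the $j$-th device locks, and the following holds.*

*(a) The zeros of $z_j$ in $[0,T_j)$ are simple and form an infinite sequence $s_1<s_2<\dots\to T_j$. The fraction of time with $z_j>0$ between consecutive upward zeros converges to a number $\theta_j\in(0,1)$, and*

$$
\lim_{n\to\infty}n\,(T_j-s_n)=\frac{8\pi^7\,\theta_j^4(1-\theta_j)^4}{Z(\theta_j)^2}\cdot\frac{|S_j|^2}{D\,P_j^2}. \tag{4.6}
$$

*(b) As $H\to\infty$, uniformly over solutions, $\theta_j\to1/2$ and*

$$
T_j\sim\frac{\pi^{7/2}}{4Z(1/2)}\cdot\frac{|S_j|}{\sqrt D\,P_j}\left(\frac{2\beta_j|z_j(0)|}{H\,|S_j|}\right)^{1/4}. \tag{4.7}
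$$

*Proof.* By (4.1) and Theorem 3.5(a), all devices have locked by a time $T_I=o(1)$. By Lemma 3.1, $z_j\ne0$ on $[0,t_0]$.

We first show that $U$ vanishes after its first double zero, even if other devices are still switching. Otherwise some later open interval contains no double zero but has one, say $a$, as its left endpoint. By $(*)$, upward zeros accumulate at $a$, and their slopes tend to zero. Lemma 4.1, with $2\theta-1=\Phi(a)$, gives

$$
\sqrt{\rho^+}\le\sqrt\rho\,\Big(1+C\int_s^{s^+}|\phi'|\Big)
$$

for all of them sufficiently close to $a$. Since $\phi'\in L^1$, the slope at one such zero is at most a constant times the slope at every earlier one in the interval. It must then be zero, a contradiction. So $T_j$ is the first double zero, and $(*)$ gives the sequence $s_n$.

(a) Fix the solution. Lemma 4.1 applies to the upward zeros $s\to T_j$, with $2\theta_j-1=\Phi(T_j)$. Write $\rho(s)$ for the slope at $s$, and let $\Lambda(s)$ be the maximum of $\sqrt\rho$ over the upward zeros in $[s,T_j)$. Summing (4.4) over these zeros gives

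$$
\big|\sqrt{\rho(s)}-q(T_j-s)\big|\le o(1)(T_j-s)+C\Lambda(s)\int_s^{T_j}|\phi'|.
$$

The last integral tends to zero. Applying this inequality at the zero where $\Lambda(s)$ is attained, we find $\Lambda(s)\le C(T_j-s)$. Hence

$$
\sqrt{\rho(s)}=(q+o(1))(T_j-s). \tag{4.8}
$$

It follows that $s^+-s\sim\Pi q^2(T_j-s)^2$, and so

$$
\frac1{T_j-s^+}-\frac1{T_j-s}\to\Pi q^2.
$$

Each cycle contains two switchings. Therefore $n(T_j-s_n)\to2/(\Pi q^2)$, which is (4.6).

(b) Take any sequence of solutions with $H\to\infty$. Then $\Phi\to0$ uniformly, so $\theta_j\to1/2$. By Lemma 3.1,

$$
\varepsilon^{-2}U(t_0)\to\beta_jz_j(0)/|S_j|,\qquad\varepsilon^{-1}U'(t_0)\to0.
$$

As in Lemma 4.1, $\varepsilon^{-2}U(t_0+\varepsilon t)$ converges in $C^1_{\rm loc}[0,\infty)$ to a periodic solution of $Y''=-\operatorname{sgn}Y$. The slopes of this solution at its zeros are $\pm\rho_*$, where $\rho_*^2=2\beta_j|z_j(0)|/|S_j|$. By a diagonal choice we find upward zeros $s$ with

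$$
(s-t_0)/\varepsilon\to\infty,\qquad s=o(\sqrt\varepsilon),\qquad\rho(s)\sim\rho_*\varepsilon.
$$

All slopes are $O(\varepsilon)$ by (3.7). So Lemma 4.1, with $\theta=1/2$, applies to every choice of upward zeros in $[s,T_j)$, and the term $o(1)$ in (4.4) is uniform over these zeros. Also $\int_s^{T_j}|\phi'|\to0$, by (3.7) and $T_j\to0$.

The derivation of (4.8) therefore applies again. It gives $T_j\sim\sqrt{\rho_*\varepsilon}/q$ with $q=8c_j\pi^{-7/2}Z(1/2)$, which is (4.7). ∎

*Remark.* We have $Z(1/2)\approx1.0271$. The first factor in (4.7) is about $13.38$, and the first factor in (4.6) tends to about $89.46$ as $H\to\infty$.

## 5. Concluding remarks

Formula (4.6) can be read as an identification result. The switching times determine $T_j$. They also determine $\theta_j$ up to the exchange $\theta_j\leftrightarrow1-\theta_j$, under which (4.6) is invariant. So, under the hypotheses of Theorem 4.2, the switching times of one thermostat determine $\sqrt D\,P_j/|S_j|$. This requires no knowledge of the reaction term, the lags, the gain, the reference trajectory or the other devices. For a disc and known $D$, it gives the radius.

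Locking concerns the measured errors. It does not imply $y=y^*$, nor that the unmeasured part of the process is stable. Our threshold for $H$ depends on the data, including $T$. The cubic reaction term in the simulations of [8] has to be truncated to satisfy (II), and the switching function used there is a Lipschitz approximation of the relay studied here.

Two cases remain open. Theorem 3.5 does not decide clusters for which $\int_0^1dt/\ell_-$ diverges while $\int_0^1dt/\ell_+$ converges. Also, for devices that overlap or share a face, Corollary 3.7 gives locking, but the relays are coupled at leading order and we have no counterpart of (4.6).

## References

1. D. V. Anosov, On stability of equilibrium points of relay systems, *Avtomat. i Telemekh.* 20 (1959).
2. S. P. Bhat, D. S. Bernstein, Finite-time stability of continuous autonomous systems, *SIAM J. Control Optim.* 38 (2000).
3. N. H. Bingham, C. M. Goldie, J. L. Teugels, *Regular Variation*, Cambridge Univ. Press, 1987.
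4. I. Boiko, Extension of harmonic balance principle and its application to analysis of convergence rate of second-order sliding mode control algorithms, *Proc. American Control Conference*, 2008.
5. E. B. Davies, *Heat Kernels and Spectral Theory*, Cambridge Univ. Press, 1989.
6. E. B. Davies, Heat kernel bounds, conservation of probability and the Feller property, *J. Anal. Math.* 58 (1992).
7. A. B. Basset, *A Treatise on Hydrodynamics*, vol. 2, Deighton, Bell and Co., 1888.
8. G. Dudziuk, The model of closed-loop control by thermostats: properties and numerical simulations, arXiv:1305.5442.
9. G. Dudziuk, M. Niezgódka, Closed-loop control of a reaction-diffusion system, arXiv:1109.4530.
10. K. Glashoff, J. Sprekels, An application of Glicksberg's theorem to set-valued integral equations arising in the theory of thermostats, *SIAM J. Math. Anal.* 12 (1981).
11. G. Gripenberg, S.-O. Londen, O. Staffans, *Volterra Integral and Functional Equations*, Cambridge Univ. Press, 1990.
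12. P. Guidotti, S. Merino, On the maximal parameter range of global stability for a nonlocal thermostat model, arXiv:1909.08589.
13. P. Gurevich, S. Tikhomirov, Symmetric periodic solutions of parabolic problems with discontinuous hysteresis, *J. Dynam. Differential Equations* 23 (2011).
14. K.-H. Hoffmann, M. Niezgódka, J. Sprekels, Feedback control via thermostats of multidimensional two-phase Stefan problems, *Nonlinear Anal.* 15 (1990).
15. K. H. Johansson, A. E. Barabanov, K. J. Åström, Limit cycles with chattering in relay feedback systems, *IEEE Trans. Automat. Control* 47 (2002).
16. K. H. Johansson, A. Rantzer, K. J. Åström, Fast switches in relay feedback systems, *Automatica* 35 (1999).
17. A. Levant, Sliding order and sliding accuracy in sliding mode control, *Internat. J. Control* 58 (1993).
18. M. Miranda Jr, D. Pallara, F. Paronetto, M. Preunkert, Short-time heat flow and functions of bounded variation in $\mathbb R^N$, *Ann. Fac. Sci. Toulouse Math.* (6) 16 (2007).
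19. L. Modica, The gradient theory of phase transitions and the minimal interface criterion, *Arch. Rational Mech. Anal.* 98 (1987).
20. A. Pisano, Y. Orlov, Boundary second-order sliding-mode control of an uncertain heat process with unbounded matched perturbation, *Automatica* 48 (2012).
21. R. L. Schilling, R. Song, Z. Vondraček, *Bernstein Functions*, 2nd ed., De Gruyter, 2012.
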